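\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{times,amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\spn}{\operatorname{span}}

\title{Compressed Sensing with Any Generative Model\\ from $O(k+\log T)$ Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard guarantee for compressed sensing with an $L$-Lipschitz generative model $G:\R^k\to\R^n$ uses about $k\log L$ measurements and assumes that a nonconvex problem is solved globally. We show that the number of measurements can instead be tied to the running time of the optimizer. Take any generator and any first-order method that fits it to a fully observed image in $T$ steps. From $O(k+\log T+\log(1/\delta))$ Gaussian measurements of a bounded image, we match, up to a factor $1+\alpha$ and an additive $\delta$, the error that this method guarantees on the full image when its losses and gradients have a fixed relative error $\alpha$. The decoder is efficient and calls the method as a black box. Depth, weights and Lipschitz constant play no role, and the $k\log L$ bound is the special case of exhaustive search. With no assumption of error tolerance, $O(k+\log(1/\delta))$ measurements and a local solver suffice to find a nearly stationary point of the \emph{uncompressed} loss. This gives $\ell_2/\ell_2$ recovery whenever that loss has no spurious near-stationary points. Our dependence on $k$, $T$ and $\alpha$ is optimal up to powers of $\log(1/\alpha)$.
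\end{abstract}

\section{Introduction}

In compressed sensing, a signal $x^*\in\R^n$ is observed through $m\ll n$ noisy linear measurements
\[
y=Ax^*+\eta,
\]
and is recovered with the help of a model of plausible signals. Bora, Jalal, Price and Dimakis~\cite{BJPD} took this model to be the range of a generator $G:\R^k\to\R^n$. They proved that, for Gaussian $A$, a global minimizer of $\norm{AG(z)-y}$ is nearly as close to $x^*$ as any point in the range. Their theorem uses $O(k\log(Lr/\delta))$ measurements for an $L$-Lipschitz generator on a ball of radius $r$ with additive error $\delta$, and $O(kd\log n)$ for a ReLU network of depth $d$. The first bound is optimal in the worst case and the second nearly so~\cite{KKP,LS}.

Two things separate this theory from the way the method is used. First, nobody computes the global minimizer, which is NP-hard even when $A$ is the identity~\cite{LJDD}. One runs some thousands of gradient steps. Second, the measurement count pays for the whole range of $G$, including exponentially many regions that those steps never visit.

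The experiments in~\cite{BJPD} suggest a different question. There, the reconstruction is compared with what \emph{the same optimizer} achieves when given the entire image, and about $5k$ measurements bring the two close on both datasets. How many measurements are needed, in general, to do as well as an optimizer that sees everything?

\textbf{Our Contributions:} We answer this question for every generator and every first-order method that tolerates small relative errors. The answer is the latent dimension plus the logarithm of the number of steps.

Write $J(z)\in\R^{n\times k}$ for the Jacobian of $G$. If $G$ is not differentiable, $J(z)$ may be whatever matrix backpropagation uses; our upper bounds need no property of it. A \emph{$T$-step first-order method} $\cM$ queries points $z_1,\dots,z_T$, choosing each from the earlier answers by an arbitrary rule. When it is run on an image $x$, the answer to $z$ is the pair
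\[
\big(\norm{G(z)-x}^2,\ J(z)^\top(G(z)-x)\big).
\]
This covers gradient descent, Adam, Gauss--Newton, line searches, regularizers and restarts. A random seed, if there is one, is fixed in advance and regarded as part of $\cM$.

A run on $x^*$ is \emph{$\alpha$-perturbed} if there is a number $c$ such that every query $z$, with $\rho=\norm{G(z)-x^*}$, receives an answer
\[
\big(\rho^2-c+\xi,\ J(z)^\top(G(z)-x^*+w)\big)\qquad\text{with }|\xi|\le\alpha\rho^2,\quad \norm{w}\le\alpha\rho .
\]
The offset $c$ is the same throughout the run, so it is invisible to a method that uses losses only through their differences. Define
\[
\err_\alpha(\cM,x^*)=\sup_{\alpha\text{-perturbed runs}}\ \min_{t\le T}\norm{G(z_t)-x^*}.
\]
This quantity concerns the uncompressed problem only. Throughout, $C$ is a large absolute constant, $0<\alpha\le1/2$, $0<\delta\le R/2$, and
\[
\Lambda=\alpha^{-2}\log^3(2/\alpha).
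\]

\begin{theorem}\label{thm:main}
Let $G:\R^k\to\R^n$ be any generator and $\cM$ any $T$-step first-order method. Let $A\in\R^{m\times n}$ have independent $N(0,1/m)$ entries, where
\begin{equation}\label{eq:m}
m\ \ge\ C\Lambda\Big(k+\log\frac{TR}{\alpha\delta}\Big).
\end{equation}
For any $x^*$ with $\norm{x^*}\le R$ and any observation $y=Ax^*+\eta$, our algorithm outputs $\wh x$ such that, with probability at least $1-e^{-m/(C\Lambda)}$,
\[
\norm{\wh x-x^*}\le(1+\alpha)\err_\alpha(\cM,x^*)+C\sqrt\Lambda\,\norm{\eta}+\delta .
\]
It runs $\cM$ on $O(\Lambda\log(R/\delta))$ images and otherwise uses $\operatorname{poly}(n,m,T)$ arithmetic operations.
\end{theorem}

For fixed $\alpha$, the bound is $m=O(k+\log T+\log(R/\delta))$. If $\cM$ searches a net of the latent ball, then $\log T\approx k\log(Lr/\delta)$ and we recover the Lipschitz theorem of~\cite{BJPD} up to constants. If $\cM$ takes at most $2^{O(k)}$ steps, then $O(k+\log(R/\delta))$ measurements suffice, however deep or ill-conditioned the network is. The noise may depend on $A$, and the algorithm does not need to know its size.

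Theorem~\ref{thm:main} is informative when the optimizer tolerates perturbations. Our second result makes no such assumption. Let $P_z$ be the projection onto the column span of $J(z)$, so that $z$ is stationary for $\norm{G(\cdot)-x}^2$ exactly when $P_z(G(z)-x)=0$. Call $G$ \emph{$\gamma$-benign}, for $0<\gamma\le1$, if
\[
\norm{P_z(G(z)-G(z'))}\ge\gamma\norm{G(z)-G(z')}\qquad\text{for all }z,z'.
\]
This is a quantitative way to say that inverting $G$ on its own outputs has no spurious stationary points. It is unchanged by smooth invertible changes of the latent coordinates.

\begin{theorem}\label{thm:local}
Let $G$ be any generator, and let $v\mapsto z(v)$ be any solver mapping images to latent vectors. Let $A,x^*,y$ be as above, with $m$ satisfying~\eqref{eq:m} for $T=1$. After $O(\Lambda\log(R/\delta))$ calls to the solver, our algorithm outputs $\wh x$ and $\wh z=z(\wh x)$. Put $\eps=\norm{P_{\wh z}(G(\wh z)-\wh x)}$ and $\nu=C\sqrt\Lambda\norm\eta+\delta$. With probability at least $1-e^{-m/(C\Lambda)}$,
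\[
\norm{P_{\wh z}(G(\wh z)-x^*)}\le\alpha\norm{G(\wh z)-x^*}+\eps+\nu .
\]
If $G$ is $\gamma$-benign and $\alpha=\gamma/2$, then on the same event
\[
\norm{G(\wh z)-x^*}\le\frac4\gamma\inf_{z^*\in\R^k}\norm{G(z^*)-x^*}+\frac2\gamma(\eps+\nu).
\]
\end{theorem}

The last inequality has the form of the guarantee in~\cite{BJPD}, but $\eps$ now measures \emph{stationarity} on a known image, in place of a global optimality gap. It can be computed, and for smooth, well-conditioned $G$ gradient descent makes it small in polynomial time. The number of measurements does not depend on how long the solver takes.

The leading terms of~\eqref{eq:m} cannot be improved by any decoder or any choice of measurement matrix.

\begin{theorem}\label{thm:lower}
For all $k\ge1$, $\alpha\le1/32$ and $T\ge\alpha^{-4}$ there are $n=\Omega((k+\log T)/\alpha^2)$, a smooth $G:\R^k\to\R^n$, and a $T$-step method with $\err_\alpha(\cM,x^*)\le1/4$ for every unit vector $x^*$. Yet any distribution of matrices and any decoder that recover each unit vector to error $1/2$ with probability $2/3$ need more than $n/8$ measurements, even when $\eta=0$.
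\end{theorem}

\section{Our Algorithm}\label{sec:alg}

We use Euclidean norms, and $P_U$ is the orthogonal projection onto a subspace $U$. All maps are measurable and arithmetic is exact. The noise $\eta$ may depend on $A$ and $x^*$ but not on the decoder's coins. We take $m=2p$ to be even; otherwise drop a row and rescale.

The optimizer is never shown the compressed loss. We maintain a full-size image $v$, run the unmodified optimizer on $v$, and use the measurements to check whether it would have seen anything different on $x^*$. If so, $x^*-v$ is correlated with a low-dimensional subspace that the optimizer has just exposed, and we correct $v$ along that subspace. The following definition records all that we need to know about the optimizer.

\begin{definition}
A \emph{$(k,T)$-probe} is a map $\cU$ that assigns to each $v\in\R^n$ a list of $T$ subspaces of dimension at most $k$. The image $v$ is an \emph{$\alpha$-surrogate} for $x^*$ if
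\[
\norm{P_U(x^*-v)}\le\alpha\norm{x^*-v}\qquad\text{for every }U\in\cU(v).
\]
\end{definition}

For a first-order method, $\cU(v)$ lists the subspaces
\begin{equation}\label{eq:probe}
U_t=\spn\{\text{columns of }J(z_t),\ G(z_t)-v\},
\end{equation}
where $z_1,\dots,z_T$ are the queries of its exact run on $v$. This is a $(k+1,T)$-probe.

Each correction shrinks $\norm{x^*-v}^2$ by a factor $1-\Omega(\alpha^2)$. Using fresh rows of $A$ for each one would therefore cost about $(k+\log T)\alpha^{-4}\log(R/\delta)$ measurements. Reusing rows is delicate, because later subspaces depend on the rows used earlier. The two procedures below make this reuse safe, within a scale and across scales respectively.

\textbf{Within a scale.} Set
\[
\theta=\alpha/128,\qquad \ell=\lceil2\log_2(5/\theta)\rceil,\qquad N=\lceil25\ell^2/\theta^2\rceil .
\]
The procedure $\textsc{Refine}(u,\sigma,\bar v,\rho)$ receives a noisy image $u$, its noise level $\sigma$, a starting point $\bar v$ and a radius $\rho$. Let $\kappa=\theta\rho/(5\ell)$.
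\begin{enumerate}
\item Draw independent $w_1,\dots,w_\ell\sim N(0,I_n)$, with average $\bar w$. Put $u^{(0)}=\bar v$ and, for $1\le i\le\ell$,
\[
u^{(i)}=u+\sigma\sqrt\ell\,(w_i-\bar w),\qquad d_i=u^{(i)}-u^{(i-1)},\qquad W_i=\{0\}.
\]
\item Repeat for at most $N$ rounds. Set $v=\bar v+\sum_iP_{W_i}d_i$ and compute $\cU(v)$. For each level $i$, if some $U\in\cU(v)$ has
\[
\norm{P_U(d_i-P_{W_i}d_i)}>4\kappa,
\]
replace $W_i$ by $W_i+U$ for the first such $U$. Stop when a round updates no level.
\item Return $v$ if the loop stopped in this way and $\norm{v-\bar v}\le3\rho$. Otherwise return $\bar v$.
\end{enumerate}
Level $1$ fits the signal using the first noisy copy. Level $2$ corrects whatever level $1$ has overfitted, level $3$ corrects level $2$, and so on. We will see that each level is updated at most a fifth as often as the one before. The last copy therefore never influences the run, and can certify the result.

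\textbf{Across scales.} Let $R_j=16^{-j}R$, and let $S$ be the least integer with $3R_S\le\delta$. Let $A_1,A_2$ be the top and bottom halves of $\sqrt2A$. Start from $v_0=0$, and at stage $j=0,\dots,S$ do the following.
\begin{enumerate}
\item Draw $\zeta_j\sim N(0,R_j^2I_m/m)$. Let $r_j,r_j'\in\R^p$ be the top and bottom halves of $\sqrt2(y+\zeta_j-Av_j)$.
\item If $\norm{r_j'}>2R_j$ or $j=S$, output $v_j$ and halt.
\item Choose $(c_i)_{i<j}$ to minimize $\norm{r_j'-\sum_{i<j}c_ir_i'}$, and set $\lambda=1-\sum_{i<j}c_i$. If $\lambda<1/2$, output $v_j$ and halt.
\item Let $q_j$ be the component of $r_j$ orthogonal to $r_0,\dots,r_{j-1}$. Draw $w\sim N(0,I_n)$ and put
\[
\tau_j=\frac{\norm{q_j}}{\lambda\sqrt p},\qquad
u_j=\frac1\lambda\Big(A_1^\top q_j+v_j-\sum_{i<j}c_iv_i\Big)+\tau_jw .
\]
\item Set $v_{j+1}=\textsc{Refine}(u_j,\sqrt2\tau_j,v_j,4R_j)$.
\end{enumerate}
There are at most $SN=O(\Lambda\log(R/\delta))$ calls to the probe. Also $\norm{v_{j+1}-v_j}\le12R_j$ always. So the output $\wh x$ satisfies
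\begin{equation}\label{eq:move}
\norm{\wh x-v_j}\le13R_j\qquad\text{for every stage $j$ that is reached.}
\end{equation}

\section{Related Work}

One line of work makes the guarantee of~\cite{BJPD} algorithmic under additional assumptions. Shah and Hegde~\cite{SH} assume an oracle for projection onto the range. Latorre, Eftekhari and Cevher~\cite{LEC} assume a smooth, nearly isometric generator. Hand and Voroninski~\cite{HV} prove a benign landscape for expansive ReLU networks with random weights; see also~\cite{DRZ}. Their passage from the uncompressed to the compressed landscape is the closest precedent for Theorem~\ref{thm:local}. It uses an isometry condition over the whole range, so the measurement count involves the depth and widths. A second line replaces the range by a distribution and uses posterior sampling~\cite{JKDP}. There the count is the logarithm of a covering number. Sampling is intractable in general~\cite{GJPPX}, though feasible under log-concavity assumptions~\cite{XGP}. We know of no earlier guarantee for arbitrary generators that is free of a global complexity measure.

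Our methods draw on other areas. Correcting a surrogate whenever a test distinguishes it from the truth is the idea behind weak regularity~\cite{FK} and iterative private data release~\cite{HR,GRU}. Union bounds over short transcripts are standard in adaptive data analysis~\cite{DFHPRR}, and first-order methods are treated as statistical query algorithms in~\cite{FGV}. Each level of \textsc{Refine} is an orthogonal matching pursuit, and the telescoping sum resembles multilevel Monte Carlo~\cite{Giles}. That reusing data can bias gradients is shown in~\cite{AKL,Livni}; for general stochastic objectives, Livni~\cite{Livni} proves that $\alpha^{-2}$ adaptive gradients of accuracy $\alpha$ can require $\Omega(\alpha^{-3})$ samples. Adaptive attacks on linear sketches~\cite{HW,CS} vary the sketched vector, whereas our signal is fixed.

Turning compressed measurements into images with approximately white noise is the principle of approximate message passing~\cite{BM,MMB,BMN}. We use its Gaussian conditioning technique~\cite{Bolthausen,BM}, in a finite-sample form that allows arbitrary processing between stages.

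\section{Theoretical Results}

The analysis in~\cite{BJPD} rests on the Set-Restricted Eigenvalue Condition, which asks $A$ to separate all distant pairs in the range of $G$. With $O(k)$ rows that condition can fail. Our replacement is the statement that surrogates can always be found.

\begin{theorem}\label{thm:core}
Fix a $(k,T)$-probe and $x^*$ with $\norm{x^*}\le R$, and let $m$ satisfy~\eqref{eq:m}. With probability at least $1-e^{-m/(C\Lambda)}$, the output $\wh x$ is an $\alpha$-surrogate for $x^*$ or satisfies $\norm{\wh x-x^*}\le C\sqrt\Lambda\norm\eta+\delta$.
\end{theorem}

The proof has two ingredients. The first shows that \textsc{Refine} works when its input has white noise.

\begin{lemma}\label{lem:refine}
Let $\norm{x-\bar v}\le\rho$, $u\sim N(x,\sigma^2I_n)$ and $t\ge1$. Suppose that
\[
\rho^2/\sigma^2\ge75\,\ell^3\theta^{-2}\big(k+t+\log(4NT)\big).
\]
With probability at least $1-(\ell+1)e^{-t}$, $\textsc{Refine}(u,\sigma,\bar v,\rho)$ returns $v$ with $\norm{P_U(x-v)}\le\theta\rho$ for all $U\in\cU(v)$.
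\end{lemma}

The second shows that a single matrix supplies such an input at every scale.

\begin{lemma}\label{lem:reuse}
Let $\eta=0$, $t\ge1$ and $m\ge C(S+t)/\alpha^2$. For each stage $j<S$ there is a $\sigma$-field $\mathcal G_j$ that determines whether the stage calls \textsc{Refine}. If it does, then $\mathcal G_j$ also determines $v_j$, $\tau_j$ and a vector $x_j$, and the conditional density of $u_j$ is at most $2^{S/2}$ times that of $N(x_j,2\tau_j^2I_n)$. The coins of that call are independent of $\mathcal G_j$ and $u_j$.

Moreover, with probability at least $1-2(S+1)e^{-t}$, every stage $j$ that is reached satisfies the following.
\begin{enumerate}
\item[(i)] If $\norm{r_j'}>2R_j$, then $j\ge1$ and $\norm{x^*-v_j}\ge R_j$.
\item[(ii)] Otherwise $\norm{x^*-v_j}\le3R_j$. If also $j<S$, then $\lambda\ge1/2$, $\norm{x_j-x^*}\le\alpha R_j/32$ and $\tau_j\le10R_j/\sqrt m$.
\end{enumerate}
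\end{lemma}

Finally, an exact run on a surrogate is a perturbed run on the true image.

\begin{lemma}\label{lem:transfer}
Let $U$ contain $G(z)-v$ and the columns of $J(z)$, and suppose $\norm{P_U(x^*-v)}\le\frac\alpha2\norm{x^*-v}$. Put $\rho=\norm{G(z)-x^*}$. Then
\[
\norm{x^*-v}\le(1+\alpha)\rho,\qquad \norm{P_U(x^*-v)}\le\alpha\rho .
\]
The exact answer to $z$ on the image $v$ is an $\alpha$-perturbed answer on $x^*$, with offset $c=\norm{x^*-v}^2$.
\end{lemma}

Theorem~\ref{thm:core} and Lemma~\ref{lem:transfer} together yield Theorems~\ref{thm:main} and~\ref{thm:local}. Appendix~A contains the proofs.

\section{Understanding the Bound}

\subsection{Exhaustive search}

Let $G$ be $L$-Lipschitz, translated so that $G(0)=0$, and let $\Delta$ be the distance from $x^*$ to $\{G(z):\norm z\le r\}$. Take $\alpha=1/2$, $R=2Lr$ and $\delta\le Lr/2$. Let $\cM$ query a $(\delta/L)$-net of the latent ball, so that $T\le(3Lr/\delta)^k$ and $\err_\alpha\le\Delta+\delta$. Theorem~\ref{thm:main} gives error $O(\Delta+\norm\eta+\delta)$ from $O(k\log(Lr/\delta))$ measurements.

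The restriction $\norm{x^*}\le R$ is harmless here. If it fails, then $\Delta\ge\norm{x^*}/2$, while~\eqref{eq:move} bounds the error by $14\norm{x^*}$. Rounding $\wh x$ to the range at most doubles the error and adds $\Delta$. This is Theorem~1.2 of~\cite{BJPD}, up to constants.

The same argument can be read backwards. Kamath, Karmalkar and Price~\cite[Theorem~2.2]{KKP} construct, for $\delta\le Lr/4$, an $L$-Lipschitz generator for which error $O(\Delta)+\delta$ with probability $3/4$ requires $\Omega(\min\{k\log(Lr/\delta),n\})$ measurements. Fix $\alpha$, and suppose that $k$ and $Lr/\delta$ are large and $n\ge k\log(Lr/\delta)$. By Theorem~\ref{thm:main}, any method for this generator with $\err_\alpha\le O(\Delta)+\delta/3$ on all images takes $(Lr/\delta)^{\Omega(k)}$ steps. Thus the factor $\log L$ is necessary only when error-tolerant methods are exponentially slow even on the full image.

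\subsection{Why the compressed loss is avoided}

Theorem~\ref{thm:local} cannot be obtained by finding an arbitrary local minimum of $\norm{AG(z)-y}^2$. Compression can ruin a benign landscape until $m$ is proportional to $n$.

\begin{proposition}\label{prop:wiggle}
For every $n\ge2$ there is a continuously differentiable, $2$-Lipschitz, $\frac35$-benign generator $G:\R\to\R^n$ with $G(0)=0$ and $\norm{G(z)}\ge|z|$, for which the following holds. Let $x^*=0$, $\eta=0$ and $m\le n/C$. With probability $1-O(e^{-m/C})$, the loss $\norm{AG(z)-y}^2$ has a local minimum in every subinterval of $[1,\infty)$ of length $1/n$.
\end{proposition}

For this generator, Theorem~\ref{thm:local} needs only $O(\log(R/\delta))$ measurements.

\section{Conclusion}

For error-tolerant first-order methods, compressed sensing with a generative model reduces to fitting that model to a full image. The price is about $k+\log T$ measurements. A proof that some architecture can be inverted robustly therefore gives a compressed sensing theorem for it, with no further analysis of the measurements.

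We do not make inversion itself easy. On a generator with bad local minima, our guarantee is only as good as the optimizer, and perturbations may make that optimizer worse. We have not optimized constants or run experiments. It remains open whether the powers of $\log(1/\alpha)$ and the additive $\log(R/\delta)$ can be removed, and whether the same count holds for structured matrices, where Gaussian conditioning is unavailable.

\section{Appendix A}

We use three standard facts about Gaussians.
\begin{enumerate}
\item[(G1)] If $g\sim N(0,I_D)$, then $\norm g\le\sqrt D+\sqrt{2t}\le\sqrt{3(D+t)}$ with probability at least $1-e^{-t}$.
\item[(G2)] For $D\le p$, the singular values of a $p\times D$ matrix with independent $N(0,1)$ entries lie within $\sqrt D+\sqrt{2t}$ of $\sqrt p$, with probability at least $1-2e^{-t}$~\cite[Corollary~5.35]{Vershynin}.
\item[(G3)] Let $H$ have i.i.d.\ centered Gaussian entries. Let $a_1,a_2,\dots$ be orthonormal, with $a_i$ a function of $Ha_1,\dots,Ha_{i-1}$. Then the vectors $Ha_i$ are independent, each distributed as a column of $H$. This follows by induction from rotation invariance.
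\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:refine}}

Put $g_i=u^{(i)}-x$ for $1\le i\le\ell$. These vectors are jointly Gaussian and centered, and
\[
\operatorname{Cov}(g_i,g_{i'})=\big(\sigma^2+\ell\sigma^2(\mathbf 1_{i=i'}-1/\ell)\big)I=\ell\sigma^2\mathbf 1_{i=i'}I .
\]
So they are independent. The hypothesis says that
\begin{equation}\label{eq:kappa}
3\ell\sigma^2\big(k+t+\log(4NT)\big)\le\kappa^2 .
\end{equation}
Below, $W_i$ is the subspace at the end of the loop, and $M_i$ is the number of updates at level $i$. Set $W_{\ell+1}=\{0\}$ and $M_{\ell+1}=0$.

\emph{Step 1: each copy is overfitted only in proportion to its use.} We claim that for each $i$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:overfit}
\norm{P_{W_i+W_{i+1}}g_i}^2\le\kappa^2(M_i+M_{i+1}).
\end{equation}
Condition on all $g_{i'}$ with $i'\ne i$. Among the differences, only $d_i$ and $d_{i+1}$ involve $g_i$. A \emph{script} specifies in which rounds levels $i$ and $i+1$ are updated, and the position in the list of the subspace added each time. (For $i=\ell$ only level $\ell$ is involved.) There are at most $(2NT)^M$ scripts with $M$ updates.

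For a fixed script, consider the run in which these levels obey the script and all other levels apply their usual tests. This run accesses $g_i$ only through its projection onto the growing subspace $F=W_i+W_{i+1}$. Each enlargement of $F$ is determined by the projections already seen, and $\dim F\le Mk$. By (G3), the final value of $\norm{P_Fg_i}^2$ is stochastically dominated by $\ell\sigma^2\chi^2_{Mk}$. By (G1) and~\eqref{eq:kappa}, it exceeds $\kappa^2M$ with probability at most $e^{-Mt}(4NT)^{-M}$. The sum over all nonempty scripts is at most $e^{-t}$, and for the empty script $F=\{0\}$. The actual run coincides with the scripted run for its own script. This proves~\eqref{eq:overfit}.

For $i=\ell$, the run with the empty script does not depend on $g_\ell$ at all. Let $v^\circ$ be the last image it probes. By (G1) and a union bound, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:top}
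\norm{P_Ug_\ell}\le\kappa\qquad\text{for all }U\in\cU(v^\circ).
\end{equation}
Assume from now on that~\eqref{eq:top} holds and that~\eqref{eq:overfit} holds for all $i$.

\emph{Step 2: the numbers of updates decay geometrically.} For subspaces $W,U$ and a vector $d$,
\[
\norm{P_{W+U}d}^2-\norm{P_Wd}^2=\norm{P_{W+U}(d-P_Wd)}^2\ge\norm{P_U(d-P_Wd)}^2 .
\]
Hence $16\kappa^2M_i\le\norm{P_{W_i}d_i}^2$. For $i\ge2$ we have $d_i=g_i-g_{i-1}$, so~\eqref{eq:overfit} gives
\[
16M_i\le2(M_i+M_{i+1})+2(M_{i-1}+M_i),\qquad\text{that is,}\qquad 6M_i\le M_{i-1}+M_{i+1}.
\]
If $M_{i+1}\le M_i$, it follows that $5M_i\le M_{i-1}$. Since $M_{\ell+1}=0$, downward induction gives $M_i\le M_{i-1}/5$ for $2\le i\le\ell$.

At level $1$ we have $d_1=(x-\bar v)+g_1$, so
\[
16\kappa^2M_1\le2\rho^2+2\kappa^2(M_1+M_2)\le2\rho^2+4\kappa^2M_1 .
\]
Therefore
\begin{equation}\label{eq:decay}
M_i\le\frac56\cdot5^{-i}\,\frac{\rho^2}{\kappa^2}\qquad(1\le i\le\ell).
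\end{equation}

\emph{Step 3: the output is correct.} By~\eqref{eq:decay}, $\sum_iM_i<\rho^2/\kappa^2\le N$, so the loop stops at a round with no update. Also $M_i+M_{i+1}\le5^{-i}\rho^2/\kappa^2$, whence
\[
\norm{v-\bar v}\le\rho+2\kappa\sum_i\sqrt{M_i+M_{i+1}}\le\rho\Big(1+\frac2{\sqrt5-1}\Big)<3\rho .
\]
So $v$ is returned.

Since $\ell\ge4$, we have $5^\ell\ge2^\ell\cdot2^\ell\ge\ell^2\cdot25/\theta^2=\rho^2/\kappa^2$. Thus~\eqref{eq:decay} forces $M_\ell=0$, and $v=v^\circ$. The differences telescope:
\[
x-v=\sum_{i=1}^\ell(d_i-P_{W_i}d_i)-g_\ell .
\]
For $U\in\cU(v)$, the stopping rule and~\eqref{eq:top} give $\norm{P_U(x-v)}\le4\ell\kappa+\kappa\le\theta\rho$. \qed

\subsection{Proof of Lemma~\ref{lem:reuse}}

We treat the added noise as extra columns of the matrix. Extend $\R^n$ by orthonormal vectors $b_0,\dots,b_S$, and let $\pi$ be the projection back onto $\R^n$. Extend $A_1,A_2$ to matrices $H_1,H_2$ by letting $H_1b_j$ and $H_2b_j$ be the two halves of $\sqrt2\zeta_j/R_j$. Then $H_1,H_2$ are independent with i.i.d.\ $N(0,1/p)$ entries, and
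\[
r_j=H_1e_j,\qquad r_j'=H_2e_j,\qquad\text{where }e_j=x^*-v_j+R_jb_j .
\]
Let $E_j=\spn(e_0,\dots,e_j)$ and $Q_j=\spn(r_0,\dots,r_j)$, with $E_{-1}$ and $Q_{-1}$ trivial. Let $f_j$ be the component of $e_j$ orthogonal to $E_{j-1}$. It is nonzero because of its $b_j$ coordinate.

\emph{Step 1: the conditional law of $u_j$.} Let $\mathcal F_j$ be generated by $H_2$, the vectors $r_i$ and $H_1^\top q_i$ for $i<j$, and the coins used in steps 4 and 5 of earlier stages. It determines $v_j$, $e_j$, $f_j$, the coefficients $c_i$, and whether stage $j$ calls \textsc{Refine}.

We show by induction that, given $\mathcal F_j$, the block
\[
B_j=P_{Q_{j-1}^\perp}H_1P_{E_{j-1}^\perp}
\]
is a map from $E_{j-1}^\perp$ to $Q_{j-1}^\perp$ with i.i.d.\ $N(0,1/p)$ entries in orthonormal bases, and the rest of $H_1$ is determined. This is clear for $j=0$.

Assume it for $j$. Since $H_1E_{j-1}=Q_{j-1}$, we have $q_j=B_jf_j$ and $H_1^\top q_j=B_j^\top q_j$. The difference $r_j-q_j$ is determined by $\mathcal F_j$. The restriction of $B_j$ to $E_j^\perp$ is independent of $B_jf_j$. Hence, given $\mathcal G_j=\sigma(\mathcal F_j,q_j)$,
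\begin{equation}\label{eq:cond}
H_1^\top q_j\ \overset{d}{=}\ a_jf_j+\frac{\norm{q_j}}{\sqrt p}P_{E_j^\perp}g,\qquad a_j=\frac{\norm{q_j}^2}{\norm{f_j}^2},
\end{equation}
with $g$ standard Gaussian. Revealing $q_j$ and $H_1^\top q_j$ exposes one column and one row of $B_j$ in suitable bases. The remaining block is $B_{j+1}$, which completes the induction. We also see that $pa_j\sim\chi^2_{p-j}$ given $\mathcal F_j$.

Put $\tilde f_j=e_j-\sum_{i<j}c_ie_i$. Then $\pi\tilde f_j=\lambda x^*-v_j+\sum_{i<j}c_iv_i$. Since $A_1^\top q_j=\pi H_1^\top q_j$, equation~\eqref{eq:cond} shows that $u_j$ is Gaussian given $\mathcal G_j$, with mean
\[
x_j=x^*+\lambda^{-1}\pi(a_jf_j-\tilde f_j)
\]
and covariance $\tau_j^2(2I-\Pi)$, where $\Pi=\pi P_{E_j}\pi^\top$. We have $0\preceq\Pi\preceq I$, and $\Pi$ has rank at most $j+1\le S$. So the ratio of this density to that of $N(x_j,2\tau_j^2I)$ is at most $\det(I-\Pi/2)^{-1/2}\le2^{S/2}$.

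\emph{Step 2: a good event.} Let $\beta=\alpha/600$. Condition on $H_1$ and on all coins used in steps 4 and 5. The algorithm sees $H_2$ only through the vectors $H_2e_j$, so (G3) applies to the orthonormal vectors $f_j/\norm{f_j}$. If the algorithm halts early, complete them to $S+1$ orthonormal vectors by any fixed rule. By (G2) and $m\ge C(S+t)/\alpha^2$, with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:embed}
|\ip{H_2a}{H_2b}-\ip ab|\le\beta\norm a\norm b\qquad\text{for all }a,b\in E_j\text{ and all stages $j$ reached.}
\end{equation}
By (G2) with $D=1$, each bound $|a_j-1|\le\beta$, for $j<S$, fails with probability at most $2e^{-t}$. Assume all these bounds.

\emph{Step 3: consequences.} Note that $\norm{e_j}^2=\norm{x^*-v_j}^2+R_j^2$. If $\norm{r_j'}>2R_j$, then~\eqref{eq:embed} gives $\norm{e_j}^2>2R_j^2$, so $\norm{x^*-v_j}>R_j$. This is impossible for $j=0$, and (i) follows.

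Otherwise $\norm{f_j}\le\norm{e_j}\le3R_j$, and in particular $\norm{x^*-v_j}\le3R_j$. Let $j<S$ and $h=\tilde f_j-f_j\in E_{j-1}$. The normal equations for the $c_i$ give $\ip{H_2\tilde f_j}{H_2h}=0$, whereas $\ip{\tilde f_j}h=\norm h^2$. By~\eqref{eq:embed},
\[
\norm h\le\beta\norm{\tilde f_j}\le\beta(\norm{f_j}+\norm h),\qquad\text{so}\qquad\norm h\le2\beta\norm{f_j}.
\]
The vector $\sum_{i<j}c_ie_i=(e_j-f_j)-h$ therefore has norm at most $4R_j$. Its $b_i$ coordinate is $c_iR_i$, so $\sum_{i<j}|c_i|\le4\sum_{i<j}R_j/R_i\le4/15$. Thus $\lambda\ge1/2$. Finally,
\[
\norm{x_j-x^*}\le2(\beta\norm{f_j}+\norm h)\le18\beta R_j\le\frac{\alpha R_j}{32},
\qquad
\tau_j\le\frac{6\sqrt{1+\beta}\,R_j}{\sqrt p}\le\frac{10R_j}{\sqrt m}.
\]
This proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:core}}

Let $t=c_0m/\Lambda$, where $c_0$ is a small absolute constant, and then take $C$ in~\eqref{eq:m} large in terms of $c_0$. We have $\ell=O(\log(2/\alpha))$, $\log N=O(\log(2/\alpha))$ and $S=O(\log(R/\delta))$. So $t$ exceeds a large multiple of $S+\ell$, Lemma~\ref{lem:reuse} applies, and
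\begin{equation}\label{eq:snr}
0.08\,m\ge75\,\ell^3\theta^{-2}\big(k+t+\log(4NT)\big).
\end{equation}

\emph{The noiseless case.} Suppose $\eta=0$. Say that stage $j$ is \emph{ready} if it calls \textsc{Refine} with $\norm{x_j-v_j}\le4R_j$ and $\tau_j\le10R_j/\sqrt m$. This event is determined by $\mathcal G_j$. At a ready stage, the arguments of \textsc{Refine} satisfy $\rho^2/\sigma^2\ge0.08m$. Apply Lemma~\ref{lem:refine} with $x=x_j$, using~\eqref{eq:snr} and the density bound of Lemma~\ref{lem:reuse}. The probability that stage $j$ is ready but the conclusion of Lemma~\ref{lem:refine} fails is at most $2^{S/2}(\ell+1)e^{-t}$.

So, outside an event of probability
\[
\big(2(S+1)+S\,2^{S/2}(\ell+1)\big)e^{-t}\le e^{-t/2},
\]
properties (i) and (ii) hold and every ready stage succeeds. By (ii), the algorithm never halts in step 3, and every stage that calls \textsc{Refine} is ready.

If it halts because $\norm{r_j'}>2R_j$, then $j\ge1$, and for every $U\in\cU(v_j)$,
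\[
\norm{P_U(x^*-v_j)}\le4\theta R_{j-1}+\frac{\alpha R_{j-1}}{32}=\alpha R_j\le\alpha\norm{x^*-v_j}.
\]
So $v_j$ is an $\alpha$-surrogate. Otherwise it halts at stage $S$ with $\norm{x^*-v_S}\le3R_S\le\delta$.

\emph{Arbitrary noise.} Let $\mathcal B_j$ be the event that one of the following happens:
\begin{itemize}
\item the algorithm halts at some stage $i\le j$ with an output that is neither an $\alpha$-surrogate nor within $\delta$ of $x^*$;
\item it calls \textsc{Refine} at stage $j$ with $\norm{x^*-v_j}>3R_j$.
\end{itemize}
We have shown that $\Pr(\mathcal B_j)\le e^{-t/2}$ when $\eta=0$.

The event $\mathcal B_j$ involves $y$ and the $\zeta_i$ only through $y+\zeta_0,\dots,y+\zeta_j$. Given $A$ and $\eta$, these vectors are independent Gaussians whose means are shifted by $\eta$ from the noiseless case. The likelihood ratio has second moment
\[
\exp\Big(m\norm\eta^2\sum_{i\le j}R_i^{-2}\Big)\le\exp\big(2m\norm\eta^2/R_j^2\big)
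\]
under the noiseless law. Put $\omega=\sqrt{t/(8m)}=\sqrt{c_0/(8\Lambda)}$. By Cauchy--Schwarz,
\[
\Pr\big(\mathcal B_j\text{ and }\norm\eta\le\omega R_j\big)\le e^{-t/4}e^{m\omega^2}=e^{-t/8}.
\]
With probability at least $1-(S+1)e^{-t/8}\ge1-e^{-t/10}$, none of these $S+1$ events occurs. Assume this.

If $\norm\eta>\omega R$, then~\eqref{eq:move} gives $\norm{\wh x-x^*}\le14R\le14\norm\eta/\omega$. Otherwise let $j\le S$ be the largest index with $\norm\eta\le\omega R_j$, so that $\mathcal B_j$ does not occur. If the algorithm halts by stage $j$, we are done. If not, then $j<S$ and $\norm{x^*-v_j}\le3R_j$. By~\eqref{eq:move},
\[
\norm{\wh x-x^*}\le16R_j=256R_{j+1}\le256\norm\eta/\omega=O(\sqrt\Lambda\norm\eta).
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}

Let $a=G(z)-v$ and $e=x^*-v$. Since $a\in U$,
\[
|2\ip ae|\le\alpha\norm a\norm e\le\tfrac\alpha2(\norm a^2+\norm e^2).
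\]
Together with $\rho^2=\norm a^2+\norm e^2-2\ip ae$, this gives $\norm a^2+\norm e^2\le\rho^2/(1-\alpha/2)$. As $\alpha\le1/2$, we obtain $\norm e\le(1+\alpha)\rho$, $\norm{P_Ue}\le\alpha\rho$ and $|2\ip ae|\le\alpha\rho^2$. The exact answer on $v$ is
\[
\norm a^2=\rho^2-\norm e^2+2\ip ae,\qquad J(z)^\top a=J(z)^\top\big(G(z)-x^*+P_Ue\big),
\]
where the second identity holds because $U$ contains the columns of $J(z)$. This has the required form. \qed

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:local}}

For Theorem~\ref{thm:main}, apply Theorem~\ref{thm:core} to the probe~\eqref{eq:probe}, with $k+1$ and $\alpha/2$ in place of $k$ and $\alpha$. This changes only the constant $C$. If $\norm{\wh x-x^*}\le C\sqrt\Lambda\norm\eta+\delta$, we are done. Otherwise $\wh x$ is an $(\alpha/2)$-surrogate. By Lemma~\ref{lem:transfer}, the exact run of $\cM$ on $\wh x$ is an $\alpha$-perturbed run on $x^*$, and
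\[
\norm{\wh x-x^*}\le(1+\alpha)\min_t\norm{G(z_t)-x^*}\le(1+\alpha)\err_\alpha(\cM,x^*).
\]

For Theorem~\ref{thm:local}, use the probe whose only subspace is spanned by $G(z(v))-v$ and the columns of $J(z(v))$. Put $\rho=\norm{G(\wh z)-x^*}$. By Theorem~\ref{thm:core} and Lemma~\ref{lem:transfer}, $\norm{P_{\wh z}(x^*-\wh x)}$ is at most $\alpha\rho$ or at most $\nu$. The triangle inequality gives the first claim.

Now let $G$ be $\gamma$-benign and $\alpha=\gamma/2$. For any $z^*$, with $\Delta=\norm{G(z^*)-x^*}$,
\[
\gamma(\rho-\Delta)\le\gamma\norm{G(\wh z)-G(z^*)}\le\norm{P_{\wh z}(G(\wh z)-G(z^*))}\le\tfrac\gamma2\rho+\eps+\nu+\Delta .
\]
Rearranging and using $\gamma\le1$ gives the second claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $b=\max\{k,\lfloor\frac14\log T\rfloor\}$, $B=\lfloor(32\alpha)^{-2}\rfloor$ and $n=bB$. Split the coordinates into $B$ blocks of size $b$. Using bump functions, we can prescribe the values and Jacobians of a smooth $G$ at any finite set of points. At a point with $G(z)=0$, a perturbed answer on a unit vector $x^*$ reveals $J(z)^\top(x^*-w)$ for some $\norm w\le\alpha$.

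If $b=k$, provide one such point per block, with $J$ the coordinate embedding of that block. One query then determines the block to within $\alpha$.

If $b>k$, take a $\frac12$-net of the unit sphere of each block, of size at most $5^b\le\sqrt T$. For each net vector $a$, provide a point where $J$ has first column $a$ and all other columns zero. Its query determines $\ip a{x^*}$ to within $\alpha$. The norm of a vector in the block is at most twice its largest inner product with the net. So any vector consistent with these answers is within $4\alpha$ of the true block.

In both cases the method obtains an estimate within $4\alpha\sqrt B\le1/8$ of $x^*$. Let the range of $G$ also contain a finite $\frac18$-net of the ball of radius $2$. The last query is a preimage of the net point nearest to the estimate, so $\err_\alpha\le1/4$. The number of queries is at most $B\sqrt T+1\le T$.

Now fix any $A$ with $m\le n/8$ rows, and let $x^*$ be uniform on the unit sphere. Write $x^*=x_\parallel+x_\perp$, with $x_\perp\in\ker A$ and $x_\parallel$ in the row space. Since $\mathbb E\norm{x_\parallel}^2\le1/8$, Markov's inequality gives $\norm{x_\perp}>1/2$ with probability at least $5/6$. The vectors $x_\parallel\pm x_\perp$ have the same distribution and the same measurements. When $\norm{x_\perp}>1/2$, no output is within $1/2$ of both. So any decoder succeeds with probability at most $\frac16+\frac5{12}<\frac23$. Averaging over $A$ and the decoder's coins yields a fixed $x^*$ with the same bound. \qed

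\subsection{Proof of Proposition~\ref{prop:wiggle}}

Let $e$ be a unit vector, $\mathcal N$ a finite $\frac12$-net of the unit sphere of $e^\perp$, and $\tau=1/(10n)$. Choose a continuous $\phi:[0,\tau/2]\to e^\perp$ that has norm at most $1/2$, vanishes at both ends, and passes through every point of $\frac12\mathcal N$. Extend it to $\R$ by $\phi(z+\tau/2)=-\phi(z)$. Then $h(z)=\int_0^z\phi$ has period $\tau$ and $\norm h\le\tau/2$. Define
\[
G(z)=ze+h(z).
\]
We have $\norm{G(z)}\ge|z|$, $\norm{G'}\le\sqrt5/2$ and $|\ip{G'(z)}{G(z')-G(z)}|\ge\frac34|z'-z|$. Hence $G$ is $2$-Lipschitz and $\frac35$-benign.

Let $a=Ae$ and $w=P_{e^\perp}A^\top a$. Given $a$, the vector $w$ is Gaussian on $e^\perp$ with variance $\norm a^2/m$ in each direction. For $m\le n/C$, Gaussian concentration and (G2) show that, with probability $1-O(e^{-m/C})$,
\[
\tfrac12\le\norm a\le2,\qquad\norm w\ge20,\qquad\norm A^2\le9n .
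\]
The function $f(z)=\frac12\norm{AG(z)}^2$ has derivative
\[
f'(z)=z\big(\norm a^2+\ip{\phi(z)}w\big)+\ip{AG'(z)}{Ah(z)} .
\]
The last term has absolute value at most $9n\cdot\frac{\sqrt5}2\cdot\frac\tau2<1$. In every period, $\ip{\phi(z)}w$ takes a value at least $\norm w/4\ge5$ and a value at most $-5$. Thus every interval of length $2\tau$ in $[1,\infty)$ has a point with $f'<0$ in its first half and a point with $f'>0$ in its second half. A local minimum lies between them. \qed

\end{document}
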